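# On sharp short-horizon lower bounds for scalarization in multiobjective control problems

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider autonomous control systems in $\mathbb R^n$, $n\ge2$, that are globally Lipschitz in the state and have a compact control set. They are coupled with arbitrary convex terminal objectives and compact convex initial sets. Let $d$ be the least uniform error with which the convexified velocity sets can be approximated from outside by those of a system $\dot x=Ax+ax+b$, with control $(a,b)$ and $a$ scalar. For convex velocity sets and 1-Lipschitz objectives, we study the largest amount by which a Pareto optimal process can miss every weighted problem. Divided by the horizon $T$, it has a limit as $T\to0$, which lies between $d/2$ and $d$. Both constants are attained in every dimension. Sufficiency of the maximum principle has no such stability: if $d>0$, then on every sufficiently short horizon the excess cost of extremals is unbounded as the initial set varies.

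## 1 Opening words

This work measures by how much two conclusions of convex optimal control fail when the dynamics is nonlinear. The first is that processes satisfying the maximum principle are optimal. The second is that every Pareto optimal process minimizes a weighted sum of the objectives.

The classical extensions beyond linear dynamics, by Mangasarian [10] and Arrow [2], assume a concave Hamiltonian. Another line of work began with Hanson's invex functions [6] and Martin's KT-invex programs [11]. De Oliveira and Silva [4] carried it to nonsmooth multiobjective control. They obtained the first conclusion from MP-pseudoinvexity and the second from MP-invexity, and presented these conditions as the weakest possible.

Both conditions tie the dynamics to the objectives and to the endpoint set. They leave open how nonlinear the dynamics may be if the conclusions are to hold for all convex data, as they do in the linear case. They also say nothing about the size of the error when the conclusions fail.

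The closest results on this question concern convexity of reachable sets. Pliś [12] proved it for short times under suitable convexity assumptions, and Polyak [13] for small $L^2$ balls of controls. Reißig [14] gave a necessary and sufficient condition for a differential equation started from a ball. Lew, Bonalli and Pavone [9] described the convex hulls of reachable sets for ovaloid data. Upper bounds for duality gaps by a measure of nonconvexity go back to Aubin and Ekeland [3]. None of these works bounds the error from below for every system.

We prove such bounds for autonomous, globally Lipschitz systems with compact control set in dimension $n\ge2$. The objectives range over convex functions of the final state, and the initial set over compact convex sets. The relevant quantity is the distance $d$ from the system to the family

$$\dot x=Ax+ax+b,\qquad (a,b)\in K\subset\mathbb R\times\mathbb R^n,$$

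whose members we call dilation systems. The results are these.

- For convex velocity sets and 1-Lipschitz objectives, the worst scalarization gap $\Gamma(T)$ on the horizon $T$ satisfies $d/2\le\lim_{T\to0}\Gamma(T)/T\le d$. Neither constant can be improved in any dimension, and two linear objectives suffice for the lower bound.
- If $d>0$, however small, then on every sufficiently short horizon there are extremals whose cost exceeds the infimum by an arbitrarily large amount. This uses long initial segments, but no convexity of the velocity sets.
- Over a dilation system all these problems are MP-pseudoinvex and scalarization is exact. Yet some of them are not MP-invex, unless $a$ is constant on $K$.

Section 2 fixes the setting. Section 3 compares $d$ with a concavity defect of the Hamiltonian, in the spirit of the stability theorem of Hyers and Ulam [7]. Section 4 treats scalarization, and Sect. 5 the maximum principle.

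## 2 Preliminaries

### 2.1 Notation

Throughout, $n\ge2$. We write $|\cdot|$ for the Euclidean norm, $B$ for the closed unit ball, $e_1,\dots,e_n$ for the standard basis and $W$ for the unit simplex of $\mathbb R^k$. The symbols $\partial$ and $D$ denote Clarke's generalized gradient and Jacobian. The normal and tangent cones of a convex set $C$ are $N_C$ and $T_C$.

### 2.2 The multiobjective optimal control problem

Fix a system $(f,U)$. A *convex problem* over it is a problem (MCP) of the form

$$
\begin{aligned}
&\text{minimize } g(x(T))=(g_1(x(T)),\dots,g_k(x(T)))\\
&\text{subject to } \dot x=f(x,u),\quad u(t)\in U\ \text{ a.e. in }[0,T],\quad x(0)\in C_0 .
\end{aligned}
$$

Here $k\ge1$, the functions $g_j:\mathbb R^n\to\mathbb R$ are convex, and $C_0$ is nonempty, compact and convex. This is the problem of [4] with endpoint set $C_0\times\mathbb R^n$. It is *normalized* if every $g_j$ is 1-Lipschitz. We denote by $R$ the set of final states of feasible processes.

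A feasible process is *Pareto optimal* if no feasible process improves one objective without worsening another. It is *weak Pareto optimal* if none strictly improves all of them. For $w\in W$, problem (P($w$)) consists in minimizing $w\cdot g(x(T))$.

### 2.3 Hypotheses

Hypothesis (H1) is always in force, while (H2) is assumed only where stated.

(H1) $U$ is a nonempty compact subset of a Euclidean space, and $f:\mathbb R^n\times U\to\mathbb R^n$ is continuous. For some $L>0$, $|f(x,u)-f(y,u)|\le L|x-y|$ for all $x,y,u$.

(H2) The sets $f(x,U)$ are convex.

Put $F(x)=\operatorname{co}f(x,U)$ and

$$H(x,p)=\max_{u\in U}p\cdot f(x,u),\qquad H^\infty(x,p)=\limsup_{r\to\infty}\frac{H(rx,p)}{r}.$$

Both functions are sublinear in $p$, are $L|p|$-Lipschitz in $x$, and are locally Lipschitz in $(x,p)$. Moreover, $H^\infty$ is positively homogeneous in $x$ and $|H^\infty(x,p)|\le L|x||p|$.

Under (H2), Filippov's theorems show that every solution of $\dot x\in F(x)$ is a state trajectory and that $R$ is compact; see [16, Chap. 2].

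### 2.4 The maximum principle

Since the final state is free, our problems are normal. In accordance with [4, Theorem 1], a feasible process $(\bar x,\bar u)$ is *extremal* if there are $\omega\in W$ and an absolutely continuous arc $p$ such that

$$-\dot p(t)\in\partial_x\big(p(t)\cdot f\big)(\bar x(t),\bar u(t))\quad\text{a.e.},\tag{1}$$

$$p(t)\cdot f(\bar x(t),\bar u(t))=H(\bar x(t),p(t))\quad\text{a.e.},\tag{2}$$

$$p(0)\in N_{C_0}(\bar x(0)),\qquad -p(T)\in\partial(\omega\cdot g)(\bar x(T)).\tag{3}$$

### 2.5 More definitions

We first recall Definitions 1 and 3 of [4]. Let $(\bar x,\bar u)$ be feasible, let $\alpha\in(0,1)$, and let $\zeta(t)\in D_xf(\bar x(t),\bar u(t))$ be measurable. A pair $(\eta,\xi)$ is an *$\alpha$-feasible direction* if $\eta(0)\in T_{C_0}(\bar x(0))$, $\bar u+\alpha\xi\in U$ a.e., and

$$\dot\eta=\zeta\eta+\alpha^{-1}\big[f(\bar x,\bar u+\alpha\xi)-f(\bar x,\bar u)\big].\tag{4}$$

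The problem is *MP-invex* if for all such $(\bar x,\bar u),\alpha,\zeta$, all $\gamma\in Dg(\bar x(T))$ and all feasible $(x,u)$, some $\alpha$-feasible direction satisfies

$$g_j(x(T))-g_j(\bar x(T))\ge\gamma_j\cdot\eta(T),\qquad j=1,\dots,k.\tag{5}$$

For *MP-pseudoinvexity*, only processes with $g(x(T))\le g(\bar x(T))$ are considered. Then (5) is replaced by $\gamma_j\cdot\eta(T)\le0$, with strict inequality for each strictly improved objective.

**Definition 1** The *scalarization gap* of a weak Pareto optimal process $(\bar x,\bar u)$ is

$$\min_{w\in W}\Big[w\cdot g(\bar x(T))-\inf_{z\in R}w\cdot g(z)\Big].$$

Its supremum over all such processes of all normalized convex problems with horizon $T$ is denoted by $\Gamma(T)$.

On a bounded set, a finite convex function agrees with a Lipschitz convex function. Hence $\Gamma(T)=0$ exactly when every weak Pareto optimal process of every convex problem with horizon $T$ solves some (P($w$)).

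**Definition 2** Let $A$ be an $n\times n$ matrix, and let $K\subset\mathbb R\times\mathbb R^n$ be nonempty, compact and convex. The *dilation system* $(A,K)$ is $\dot x=Ax+ax+b$ with control $(a,b)\in K$. Its velocity sets are denoted by $G_{A,K}(x)$. We set

$$d=\inf\{r\ge0:\ \text{for some }(A,K),\ F(x)\subset G_{A,K}(x)\subset F(x)+rB\ \text{ for all }x\},$$

with $\inf\emptyset=\infty$.

**Definition 3** The *defect* $\delta\in[0,\infty]$ of the system is the supremum of

$$(1-\lambda)H(x_0,p)+\lambda H(x_1,p)-H((1-\lambda)x_0+\lambda x_1,p)\tag{6}$$

over $\lambda\in[0,1]$, unit vectors $p$, and points with $p\cdot(x_1-x_0)=0$.

Thus $\delta$ measures the violation of Arrow's concavity condition in directions orthogonal to the costate.

## 3 The distance to the dilation systems

We show that $d$ and $\delta$ differ by a factor of at most two. The first lemma produces $A$ and the second produces $K$.

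**Lemma 1** *Suppose that $\delta<\infty$. There is a matrix $A$ with $\|A\|\le L$ such that $H_0(x,p):=H(x,p)-p\cdot Ax$ satisfies*

$$|H_0(x,p)-H_0(y,p)|\le\delta|p|+2L\,|p\cdot(x-y)|\qquad\text{for all }x,y,p.\tag{7}$$

*Proof* Fix $x$, $p\ne0$ and $h\perp p$, and put $\phi_\pm(r)=H(x+rh,\pm p)$ for $r\in\mathbb R$. On the line, the least concave majorant $\hat\phi_\pm$ is obtained from convex combinations of two points [15, Corollary 17.1.5]. Therefore

$$\phi_\pm\le\hat\phi_\pm\le\phi_\pm+\delta|p|.$$

The concave function $\hat\phi_++\hat\phi_-\ge\phi_++\phi_-\ge0$ is bounded below on $\mathbb R$, so it is constant. Hence $\hat\phi_+$ is affine. Its slope is $\lim_{r\to\infty}\phi_+(r)/r=H^\infty(h,p)$, and we obtain

$$|H(x+h,p)-H(x,p)-H^\infty(h,p)|\le\delta|p|,\qquad h\perp p.\tag{8}$$

Replace $(x,h)$ by $(rx,rh)$, divide by $r$ and let $r\to\infty$. This gives

$$H^\infty(x+h,p)=H^\infty(x,p)+H^\infty(h,p),\qquad h\perp p.$$

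By positive homogeneity, $H^\infty(\cdot,p)$ is then linear on $p^\perp$, and there is a unique vector $m(p)$ with

$$H^\infty(x,p)=m(p)\cdot x\qquad\text{whenever }p\cdot x\ge0.\tag{9}$$

Set $m(0)=0$. The map $m$ is positively homogeneous and $|m(p)|\le L|p|$. It is continuous at each $p\neq0$, as one sees by evaluating (9) on a basis contained in the open half-space $\{x:p\cdot x>0\}$.

We claim that $m$ is linear. Take orthonormal vectors $v_1,v_2$ and put $p_\theta=v_1\cos\theta+v_2\sin\theta$. For $0<s<\pi/2$ we have $p_{\theta+s}+p_{\theta-s}=2\cos s\;p_\theta$. Let

$$Z(\theta)=m(p_{\theta+s})+m(p_{\theta-s})-2\cos s\;m(p_\theta).$$

By (9) and sublinearity in $p$, the functional $x\mapsto Z(\theta)\cdot x$ is nonnegative on the cone $\{x:p_{\theta\pm s}\cdot x\ge0\}$. The vector $p_\theta$ is an interior point of this cone. On the other hand, shifting the variable of integration gives

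$$\int_0^{2\pi}Z(\theta)\cdot p_\theta\,d\theta=\int_0^{2\pi}m(p_\theta)\cdot(p_{\theta-s}+p_{\theta+s}-2\cos s\;p_\theta)\,d\theta=0.$$

The first integrand is continuous and nonnegative, so it vanishes identically. A linear functional that is nonnegative on a set and vanishes at an interior point is zero. Thus $Z\equiv0$ for every $s$.

The Fourier coefficients $c_j$ of $\theta\mapsto m(p_\theta)$ therefore satisfy $(\cos js-\cos s)c_j=0$ for all $s\in(0,\pi/2)$. Only $c_{\pm1}$ can be nonzero. So $m$ is linear on every plane through the origin, which proves the claim.

Write $m(p)=A^\top p$. Then $\|A\|\le L$, and (8) and (9) give (7) when $p\cdot(x-y)=0$. In general, project $x$ onto the hyperplane $y+p^\perp$ and use that $H_0(\cdot,p)$ is $2L|p|$-Lipschitz. □

The next proof follows the one-dimensional extension step of the Hahn–Banach theorem.

**Lemma 2** *Suppose that $\delta<\infty$, and let $A$ be as in Lemma 1. For every $y\in\mathbb R^n$ and $v\in F(y)-Ay$ there is $a\in\mathbb R$ such that*

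$$v+a(x-y)\in F(x)-Ax+2\delta B\qquad\text{for all }x.$$

*Proof* In terms of support functions, we need

$$a\,p\cdot(x-y)\le\Phi(x,p):=H_0(x,p)+2\delta|p|-p\cdot v\qquad\text{for all }x,p.$$

If $p\cdot(x-y)=0$, this follows from (7), since $p\cdot v\le H_0(y,p)$. By homogeneity in $p$, the remaining conditions read

$$-\Phi(x_2,p_2)\le a\le\Phi(x_1,p_1)\quad\text{whenever }p_1\cdot(x_1-y)=1,\ \ p_2\cdot(x_2-y)=-1.$$

It suffices to show that $\Phi(x_1,p_1)+\Phi(x_2,p_2)\ge0$ for all such pairs.

We may assume that $p_1$ and $p_2$ are linearly independent. Otherwise, add to $p_2$ a small nonzero vector orthogonal to $x_2-y$ and pass to the limit. Choose $z$ with $p_i\cdot z=p_i\cdot x_i$ for $i=1,2$. Then $(p_1+p_2)\cdot(z-y)=0$. With $S=|p_1|+|p_2|$, inequality (7) and sublinearity give

$$
\begin{aligned}
H_0(x_1,p_1)+H_0(x_2,p_2)&\ge H_0(z,p_1)+H_0(z,p_2)-\delta S\\
&\ge H_0(z,p_1+p_2)-\delta S\\
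&\ge H_0(y,p_1+p_2)-2\delta S\ \ge\ (p_1+p_2)\cdot v-2\delta S .
\end{aligned}
$$

This is the required inequality. □

**Theorem 1** *We have $\delta\le d\le2\delta$. If $d=0$, then $F=G_{A,K}$ for some dilation system.*

*Proof* Suppose that $F\subset G_{A,K}\subset F+rB$. The support function of $G_{A,K}(x)$ is

$$p\cdot Ax+\max_{(a,b)\in K}(a\,p\cdot x+p\cdot b).$$

It is affine in $x$ on each hyperplane orthogonal to $p$, and it lies between $H$ and $H+r|p|$. So (6) is at most $r$, and $\delta\le d$.

Now let $\delta<\infty$. Take $A$ from Lemma 1 and put

$$K=\{(a,b):\ Ax+ax+b\in F(x)+2\delta B\ \text{ for all }x\}.$$

This set is closed and convex, and the conditions at $x=0$ and $x=e_1$ show that it is bounded. Lemma 2, with $b=v-ay$, shows that $K$ is nonempty and that $F(y)\subset G_{A,K}(y)$ for every $y$. Hence $F\subset G_{A,K}\subset F+2\delta B$, which gives the remaining assertions. □

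## 4 The scalarization gap

### 4.1 The lower bound

The Pareto optimal process below is selected by Chebyshev scalarization, a standard device for nonconvex fronts; see Kaya and Maurer [8].

**Theorem 2** *Assume (H2) and let $0<c<\delta$. There are a segment $C_0$ and two linear objectives of norm one such that, for every sufficiently small $T>0$, some Pareto optimal process has scalarization gap at least $cT$.*

*Proof* Choose $x_0,x_1,\lambda,p$ for which (6) has a value $\Delta>c$. After a translation we may assume that $(1-\lambda)x_0+\lambda x_1=0$; the constants this adds to the objectives are immaterial. Let $C_0=[x_0,x_1]$, and let $h\perp p$ be a unit vector along this segment.

Let $M\ge1$ bound $|f|$ on $(C_0+B)\times U$. Fix $\varepsilon>0$ with $\Delta-6\varepsilon M\ge c\sqrt{1+\varepsilon^2}$, and take as objectives

$$g_\pm=\frac{\ell_\pm}{\sqrt{1+\varepsilon^2}},\qquad \ell_\pm(x)=-p\cdot x\pm\varepsilon\,h\cdot x.$$

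Let $T\le\min\{1/M,\varepsilon/(3L)\}$. Every feasible trajectory satisfies $|x(t)-x(0)|\le Mt$ and $p\cdot x(0)=0$. Hence

$$p\cdot x(T)\le TH(x(0),p)+LMT^2.\tag{10}$$

From any $y\in C_0$, a constant control that maximizes $p\cdot f(y,\cdot)$ leads to a point $z(y)\in R$ with

$$p\cdot z(y)\ge TH(y,p)-LMT^2,\qquad |z(y)-y|\le MT.\tag{11}$$

Among the minimizers of $\max\{\ell_+,\ell_-\}$ on the compact set $R$, choose one that minimizes $\ell_++\ell_-$. It is the endpoint $\bar z$ of a Pareto optimal trajectory $\bar x$. Put $\tau=|h\cdot\bar z|$. Since $\bar x(0)$ is a multiple of $h$, we have $|\bar x(0)|\le\tau+MT$. By (10),

$$p\cdot\bar z\le TH(0,p)+LT\tau+2LMT^2.\tag{12}$$

Comparing $\bar z$ with $z(0)$ gives

$$-p\cdot\bar z+\varepsilon\tau\le-TH(0,p)+LMT^2+\varepsilon MT.$$

Adding these inequalities, we find $(\varepsilon-LT)\tau\le\varepsilon MT+3LMT^2$, so $\tau\le3MT$. Then (12) yields

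$$\ell_\pm(\bar z)\ge-TH(0,p)-5LMT^2-3\varepsilon MT.$$

Now let $z^*=(1-\lambda)z(x_0)+\lambda z(x_1)\in\operatorname{co}R$. By (11), $|z^*|\le MT$ and

$$\ell_\pm(z^*)\le-T\big(H(0,p)+\Delta\big)+LMT^2+\varepsilon MT.$$

Thus $\ell_\pm(\bar z)-\ell_\pm(z^*)\ge T(\Delta-6\varepsilon M)$, and $g_\pm(\bar z)-g_\pm(z^*)\ge cT$. Since the objectives are linear, $\min_Rw\cdot g\le w\cdot g(z^*)$ for every $w\in W$. The gap is therefore at least $cT$. □

### 4.2 The matching upper bound

We use the Kakutani–Fan–Glicksberg theorem [5]. It states that a multifunction from a nonempty compact convex subset of a Banach space into itself has a fixed point, provided its graph is closed and its values are nonempty and convex.

**Proposition 1** *Assume (H2) and $\delta<\infty$. For every convex problem,*

$$\operatorname{co}R\subset R+\delta Te^{3LT}B.$$

*Proof* Fix $z\in\operatorname{co}R$ and take $A$ from Lemma 1. For $q\in B$ put $q_t=e^{(T-t)A^\top}q$, so that $|q_t|\le e^{L(T-t)}$.

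Let $\rho$ solve $\dot\rho=\max_U|f(0,\cdot)|+L\rho$ with $\rho(0)=\max_{x\in C_0}|x|$. Let $X$ be the set of absolutely continuous arcs with $x(0)\in C_0$ and $|\dot x|\le\dot\rho$ a.e. It is convex and compact in the uniform norm, and $F(x(t))\subset\dot\rho(t)B$ for every $x\in X$.

To $(q,x)\in B\times X$ assign all pairs $(q',y)\in B\times X$ such that

$$q'\cdot(z-x(T))=|z-x(T)|,\qquad q_0\cdot y(0)=\max_{v\in C_0}q_0\cdot v,$$

$$\dot y(t)\in F(x(t)),\qquad q_t\cdot\dot y(t)=H(x(t),q_t)\quad\text{a.e.}$$

The values of this multifunction are convex, and they are nonempty by measurable selection. Its graph is closed. Indeed, uniform convergence in $X$ implies weak* convergence of the derivatives in $L^\infty$. The inclusion amounts to the inequalities $p\cdot\dot y\le H(x,p)$ for rational $p$, and these pass to the limit together with the three equalities.

Let $(q,x)$ be a fixed point. Then $x$ is a feasible trajectory. For any feasible trajectory $y$, the function $\phi(t)=q_t\cdot(y(t)-x(t))$ satisfies $\phi(0)\le0$ and, by (7),

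$$\dot\phi\le H_0(y,q_t)-H_0(x,q_t)\le\delta e^{L(T-t)}+2L|\phi|.$$

Gronwall's lemma, applied after the last time at which $\phi\le0$, gives $q\cdot(y(T)-x(T))\le\delta Te^{3LT}$. Taking convex combinations of the endpoints $y(T)$, we obtain

$$|z-x(T)|=q\cdot(z-x(T))\le\delta Te^{3LT}.\qquad\square$$

**Theorem 3** *Assume (H2). Then $\Gamma(T)\le\delta Te^{3LT}$ for every $T>0$, and, in $[0,\infty]$,*

$$\frac d2\ \le\ \lim_{T\to0}\frac{\Gamma(T)}{T}=\delta\ \le\ d.$$

*Proof* Let $\delta<\infty$, and let $\bar z$ be the endpoint of a weak Pareto optimal process of a normalized convex problem. The expression $w\cdot(g(\bar z)-g(z))$ is continuous, linear in $w$ and concave in $z$. By the minimax theorem, the gap is at most

$$\min_{w\in W}\max_{z\in\operatorname{co}R}w\cdot(g(\bar z)-g(z))=\max_{z\in\operatorname{co}R}\min_j\big(g_j(\bar z)-g_j(z)\big).$$

Given $z\in\operatorname{co}R$, Proposition 1 provides $y\in R$ with $|y-z|\le\delta Te^{3LT}$. By weak Pareto optimality, $g_j(\bar z)\le g_j(y)$ for some $j$. For that index, $g_j(\bar z)-g_j(z)\le|y-z|$. This proves the bound on $\Gamma(T)$. The rest follows from Theorems 1 and 2. □

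**Corollary 1** *Assume (H2). The following are equivalent:*

(a) *On every horizon, every weak Pareto optimal process of every convex problem solves some (P($w$)).*

(b) $\liminf_{T\to0}\Gamma(T)/T=0$.

(c) *The velocity sets are those of a dilation system.*

*Proof* Clearly (a) implies (b). By Theorems 1 and 3, (b) implies $d=0$, hence (c). Finally, (c) gives $\delta=0$, hence $\Gamma\equiv0$. □

The next two examples show that both constants in Theorem 3 are attained for every $n\ge2$. In each of them, $f(x,u)=v(x)+u$ and $U=B$, so that $H(x,p)=p\cdot v(x)+|p|$.

*Example 1* Let $v(x)=x/\max\{1,|x|\}$. For a unit vector $p$, the function $p\cdot v$ has constant sign and modulus at most one on each hyperplane orthogonal to $p$. So $\delta\le1$.

Suppose that $F\subset G_{A,K}\subset F+rB$. Then $G_{A,K}$ is uniformly bounded. This forces $A+aI=0$ for all $(a,b)\in K$, so $G_{A,K}$ is constant. It contains $-2e_1\in F(-e_1)$ and is contained in $F(e_1)+rB=e_1+(1+r)B$. Hence $r\ge2$. By Theorem 1, $d=2$ and $\delta=1$, so the limit in Theorem 3 equals $d/2$.

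*Example 2* Let $v(x)=\max\{0,1-|x|\}\,e_1$. The constant velocity set $[0,e_1]+B$ shows that $d\le1$. Taking $p=-e_1$, $x_0=-e_2$, $x_1=e_2$ and $\lambda=1/2$ in (6) shows that $\delta\ge1$. The limit therefore equals $d=1$.

*Example 3* Three features of the lower bound cannot be dropped. We take $n=2$.

(i) *The horizon cannot be prescribed independently of the system.* Fix $T$ and let $\dot x_1=1$, $\dot x_2=\sin(2\pi x_1/T)+u$, with $|u|\le1$. Then $\delta\ge2$. However, $R=C_0+\{T\}\times[-T,T]$ is convex, so $\Gamma(T)=0$ by the minimax argument above.

(ii) *Single initial points do not suffice.* For $\dot x_i=\sin x_i+u_i$ with $u\in[-1,1]^2$, the reachable set from a point is a rectangle, so the gap vanishes. Yet $\delta>0$, because $H((\pi/2+r,\pi/2-r),(1,1))=2\cos r+2$ is not concave in $r$.

(iii) *Local Lipschitz continuity does not suffice.* The equation $\dot x=x_1x$ has $d=\infty$. Its reachable sets $\{x/(1-Tx_1):x\in C_0,\ Tx_1<1\}$ are linear-fractional images of convex sets. They are convex, so the gap vanishes by separation.

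## 5 MP-pseudoinvexity and sufficiency of the maximum principle

### 5.1 The case of positive distance

Without (H2), optimal processes may not exist, so we construct extremals directly. We use Ambrosio's superposition principle [1, Theorem 8.2.1] in the following form. Let $V$ be a bounded Borel vector field and $\mu$ a probability measure with $\operatorname{div}(V\mu)=0$. Then there is a probability measure on the absolutely continuous solutions of $\dot\gamma=V(\gamma)$ on $[0,1]$ under which $\gamma(t)$ has law $\mu$ for every $t$.

**Lemma 3** *Let $E\subset\mathbb R^{2n}$ have positive Lebesgue measure. On some interval $[0,T_0]$, $T_0>0$, there are a process $(\bar x,\bar u)$ and an arc $p$ that satisfy (1) and (2), with $(\bar x(0),p(0))\in E$. Moreover, $H$ is differentiable at this point, and $p$ has right derivative $-H_x(\bar x(0),p(0))$ at $0$.*

*Proof* We may assume that $E$ is compact. Let $\chi$ be smooth, compactly supported and equal to one on an open set $O\supset E$. The Lipschitz function $\chi H$ is differentiable outside a Borel null set $N$. Put $V=((\chi H)_p,-(\chi H)_x)$ outside $N$, and $V=0$ on $N$.

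This field is bounded, compactly supported and divergence free in the sense of distributions. So $\operatorname{div}(V\mu)=0$, where $\mu$ is normalized Lebesgue measure on an open ball containing the support of $\chi$.

By the superposition principle and Fubini's theorem, some solution $\gamma=(\bar x,p)$ spends zero time in $N$ and positive time in $E$. Choose $t_0<1$ with $\gamma(t_0)\in E\setminus N$ and $\dot\gamma(t_0)=V(\gamma(t_0))$, and move the time origin to $t_0$. On some interval $[0,T_0]$ the curve stays in $O$. There, at time $0$ and at almost every time, $H$ is differentiable at $\gamma(t)$, and $\dot{\bar x}=H_p$, $\dot p=-H_x$.

Select a measurable control $\bar u$ that satisfies (2), and fix one of these times. The function $q\mapsto H(\bar x,q)-q\cdot f(\bar x,\bar u)$ is nonnegative and vanishes at $p$. Therefore $\dot{\bar x}=H_p=f(\bar x,\bar u)$.

Next, $\phi:=p\cdot f(\cdot,\bar u)\le H(\cdot,p)$, with equality at $\bar x$. For every $v$, Clarke's directional derivative thus satisfies

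$$\phi^\circ(\bar x;v)\ge\limsup_{s\downarrow0}\frac{\phi(\bar x)-\phi(\bar x-sv)}{s}\ge H_x\cdot v.$$

So $H_x\in\partial\phi(\bar x)$, which is (1). □

**Theorem 4** *Suppose that $d>0$. There are $c,T_0>0$, a process $(\bar x,\bar u)$ on $[0,T_0]$ and a unit vector $h$ with the following property. For each $T\in(0,T_0]$ there is a linear function $g:\mathbb R^n\to\mathbb R$ of norm one such that:*

(a) *For every $r>0$, the restriction of $(\bar x,\bar u)$ to $[0,T]$ is extremal for the problem with objective $g$ and $C_0=[\bar x(0),\bar x(0)+rh]$.*

(b) *The infimal costs $J(r)$ of these problems satisfy*

$$\limsup_{r\to\infty}\frac{g(\bar x(T))-J(r)}{r}\ge cT.$$

*Proof* Let $E$ be the set of differentiability points $(x,p)$ of $H$ such that $p\ne0$ and

$$H_x(x,p)\cdot h<H^\infty(h,p)\qquad\text{for some }h\perp p.$$

It is measurable, since the condition on the pair $(p,H_x)$ is open. We first show that it has positive measure.

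Suppose that $E$ is null. By Fubini's theorem and integration along lines,

$$H(x+h,p)-H(x,p)\ge H^\infty(h,p)\qquad\text{for all }x\text{ and all }h\perp p\tag{13}$$

holds for almost every $p$. By continuity it holds for every $p\neq0$. Add the four instances of (13) given by $(x,h,\pm p)$ and $(x+h,-h,\pm p)$. The left sides sum to zero. The right sides have a nonnegative sum, because $H^\infty$ is sublinear in $p$. So (13) is always an equality. As $H^\infty$ is positively homogeneous in $h$, expression (6) vanishes identically. Theorem 1 then gives $d=0$, a contradiction.

Apply Lemma 3 to $E$. Write $x_0=\bar x(0)$ and $p_0=p(0)$, and rescale $p$ so that $|p_0|=1$. Choose a unit vector $h\perp p_0$ with

$$3c:=H^\infty(h,p_0)-H_x(x_0,p_0)\cdot h>0.$$

For small $T$ we have $0<|p(T)|\le2$, and we set $g(x)=-p(T)\cdot x/|p(T)|$. Since $p_0\perp h$, the arc $p/|p(T)|$ satisfies (1)–(3) for every $r$. This proves (a).

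Let $u_r$ maximize $p_0\cdot f(x_0+rh,\cdot)$, and put $v_r=f(x_0+rh,u_r)$. Then

$$\limsup_{r\to\infty}\frac{|v_r|}{r}\le L,\qquad\limsup_{r\to\infty}\frac{p_0\cdot v_r}{r}=H^\infty(h,p_0).$$

Let $y_r$ be the trajectory from $x_0+rh$ with constant control $u_r$. Gronwall's lemma gives

$$|y_r(T)-x_0-rh-Tv_r|\le LT^2e^{LT}|v_r|.$$

Since $p(T)=p_0-TH_x(x_0,p_0)+o(T)$, it follows that, as $T\to0$,

$$\limsup_{r\to\infty}\frac{p(T)\cdot(y_r(T)-\bar x(T))}{r}\ge p(T)\cdot h+TH^\infty(h,p_0)-O(T^2)=3cT+o(T).$$

After decreasing $T_0$, the right side is at least $2cT$ for all $T\le T_0$. Dividing by $|p(T)|\le2$ proves (b). □

**Corollary 2** *If $d>0$, then on every sufficiently short horizon there is a problem with one linear objective and an initial segment that is not MP-pseudoinvex in either sense of [4].*

*Proof* By [4, Theorems 3 and 8], either property would make all extremals of this normal scalar problem optimal. This contradicts Theorem 4 for suitable large $r$. □

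The two conclusions of the convex theory thus respond differently to perturbations. Take $\dot x=u+\varepsilon v(x)$, with $U$ and $v$ as in Example 1 and $\varepsilon>0$. Theorem 3 gives $\Gamma(T)\le\varepsilon Te^{3\varepsilon T}$, uniformly over all initial sets. By Theorem 4, the excess cost of extremals has no uniform bound on short horizons.

### 5.2 The dilation systems

**Theorem 5** *Consider a dilation system $(A,K)$ and any horizon $T>0$. Let $a_-$ and $a_+$ be the least and greatest values of $a$ on $K$, and put $\sigma=a_+-a_-$.*

(a) *Every convex problem is MP-pseudoinvex, and every extremal with weight $\omega$ solves (P($\omega$)).*

(b) *All convex problems are MP-invex if, and only if, $\sigma=0$.*

*Proof* Take feasible processes $(x,u)$ and $(\bar x,\bar u)$, with $u=(a,b)$ and $\bar u=(\bar a,\bar b)$. Put

$$\theta(t)=\exp\Big(-\sigma T+\int_t^T(a-\bar a)\,ds\Big)\in(0,1],\qquad(\eta,\xi)=\theta\,(x-\bar x,\;u-\bar u).$$

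Differentiation gives

$$\dot\eta=(A+\bar aI)\eta+\theta\,\big[(a-\bar a)\bar x+b-\bar b\big].\tag{14}$$

Since $f$ is affine in the control, this is (4) for every $\alpha$. As $K$ and $C_0$ are convex, $(\eta,\xi)$ is $\alpha$-feasible. Each row $\gamma_j$ of an element of $Dg(\bar x(T))$ is a subgradient of $g_j$, so

$$\gamma_j\cdot\eta(T)\le e^{-\sigma T}\big(g_j(x(T))-g_j(\bar x(T))\big).$$

This proves MP-pseudoinvexity, and also MP-invexity when $\sigma=0$.

Suppose that $(\bar x,\bar u)$ is extremal. By (1), (2) and (14), $p\cdot\eta$ is nonincreasing, and by (3) its initial value is nonpositive. Thus $p(T)\cdot(x(T)-\bar x(T))\le0$. Since $-p(T)$ is a subgradient of $\omega\cdot g$, we get $\omega\cdot g(x(T))\ge\omega\cdot g(\bar x(T))$. This completes (a).

Now let $\sigma>0$, and fix $\alpha<1$ with $\sigma T/\alpha<e^{\sigma T}-1$. Take $C_0=\{re_1\}$, $v=e^{TA}e_1$ and $g_1(x)=-v\cdot x$. The other objectives are arbitrary. Let $\bar u$ and $u$ be constant controls $(a_-,b_-)$ and $(a_+,b_+)$ in $K$. As $r\to\infty$, we have $\bar x(t)=re^{a_-t}e^{tA}e_1+O(1)$ and

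$$v\cdot(x(T)-\bar x(T))=r|v|^2e^{a_-T}(e^{\sigma T}-1)+O(1).$$

Every $\alpha$-feasible direction has $\eta(0)=0$. Writing $\bar u+\alpha\xi=(a',b')\in K$, we obtain

$$\eta(T)=\frac1\alpha\int_0^Te^{(T-t)(A+a_-I)}\big[(a'-a_-)\bar x+b'-b_-\big]\,dt.$$

Hence, uniformly over these directions,

$$v\cdot\eta(T)\le r|v|^2e^{a_-T}\,\frac{\sigma T}{\alpha}+O(1).$$

For large $r$, no direction satisfies (5) with $j=1$. □

The last problem also violates the second notion of MP-invexity, [4, Definition 4]. Take $\omega=(1,0,\dots,0)$ there. Since $\eta(0)=0$, integration by parts shows that the functional $\mathcal J_\alpha$ of that definition does not depend on $\eta$. We may therefore let $\eta$ solve (4), and the defining inequality becomes (5) with $j=1$.

By Corollary 1, scalarization is nevertheless exact for this problem. So MP-invexity is not necessary for exact scalarization, contrary to what is stated in the concluding section of [4].

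## 6 Conclusion

For autonomous, globally Lipschitz systems with compact control set in dimension at least two, the conclusions of [4] can hold for all convex data and all horizons only if the convexified velocity sets come from a linear system with one controlled dilation. Outside this family the two conclusions fail in different ways. For convex velocity sets, the worst scalarization gap initially grows at a rate of at least half the distance to the family, and the constant one half is optimal. The excess cost of extremals is unbounded on short horizons as soon as that distance is positive.

We have not treated time-dependent dynamics, and we do not know whether Theorem 2 holds without (H2).
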